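# A Sharp Threshold for Class-Dependent Temperatures Under Class Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which class size profiles the class-dependent temperature (CDT) loss can compensate for in the high-dimensional Gaussian mixture of Mor and Carmon. The answer compares the rarest class with a harmonic sum of the other class sizes. Above a sharp threshold, tuned CDT asymptotically attains the minimax worst-class error over all learning rules, which we determine for any number of classes. Below the threshold it fails under every tuning, even when the minimax error vanishes. Adding one class with no examples removes the threshold.

## 1 Introduction

Overparameterized classifiers trained with cross-entropy often generalize poorly on rare classes. Three common remedies modify the logits. Logit adjustment (LA) shifts them (Menon et al., 2021). Margin adjustment (MA) divides all logits of an example by a temperature attached to its label (Lu et al., 2022; Behnia et al., 2023). Class-dependent temperature (CDT) divides each logit by a temperature attached to that logit (Ye et al., 2020; Kini et al., 2021).

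Mor and Carmon (2025) compare these methods in a Gaussian mixture with a fixed training set size and growing dimension. Although MA and CDT differ by a single index, they find instances where MA succeeds and no tuning of CDT does. In those instances every class is much larger than the preceding one. Yet CDT does well on standard long-tailed benchmarks, whose imbalance is also severe. This leads us to ask:

*Exactly which class size profiles can temperatures compensate for, and how close to optimal is the result?*

**Our contribution.** Let $N_1\le\dots\le N_c$ be the class sizes and $s_1,\dots,s_c$ the signal strengths. The asymptotic statements below hold as $\min_k s_k^2N_k\to\infty$, with no restriction on $c$.

1. **A sharp threshold for CDT.** Suppose that cross-entropy cannot separate the two rarest classes, in the sense that $s_1^2N_1^2\ll N_2$. Then the outcome is decided by
$$s_1^2N_1^2\sum_{k=2}^c\frac1{N_k\log k}\ \gtrless\ 8 .$$
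Above $8$, tuned CDT is minimax optimal among all learning rules. Below $8$, it misclassifies at least half of the rarest class for all temperatures. Theorem 4.5 also treats profiles without this gap. Proposition 4.4 gives a constant-factor counterpart for every fixed instance.
2. **The minimax error.** One scalar equation gives the optimal worst-class error for arbitrary sizes and signals. Tuned MA and LA always attain it (Theorem 4.1).
3. **A repair.** CDT fails because it rescales logits around a noisy origin. Adding $1$ to its softmax denominator gives it exactly the limiting errors of MA. A similar device reproduces MA after training, from a single cross-entropy solution (Theorem 4.7).

**Paper organization.** Section 2 defines the setting and Section 3 derives the limiting scores. Section 4 states our results, Section 5 compares them with published experiments, and Section 6 discusses related work and limitations. The longer proofs are in the appendix.

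## 2 Preliminaries

**Notation.** We write $Q(t)=\mathbb P(\mathcal N(0,1)>t)$ and use $Q(t)\le e^{-t^2/2}$ for $t\ge0$. The training set has $N=\sum_kN_k$ points, the columns of $X\in\mathbb R^{d\times N}$. The vector $\mathbf 1_k\in\{0,1\}^N$ marks the points of class $k$.

### 2.1 Data model

We use the model of Mor and Carmon. An *instance* consists of sizes $1\le N_1\le\dots\le N_c$ and signals $s_k>0$, with $c\ge2$. A point of class $k$ has law $\mathcal N(\mu_k,I_d/d)$. The means are orthogonal, with $\|\mu_k\|^2=s_k/\sqrt d$. Put
$$a_k=s_kN_k,\qquad \theta_k=s_k\sqrt{N_k},\qquad \theta_{\min}=\min_k\theta_k .$$
For each instance we let $d\to\infty$. Later limits are taken along sequences of instances.

### 2.2 Learning methods

We study the margin problems associated with the losses, without a learned bias. MA and CDT have hyperparameters $\delta_k>0$. They minimize $\sum_k\|w_k\|^2$ subject to
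$$(w_{y_i}-w_k)^\top x_i\ge\delta_{y_i}\quad\text{(MA)},\qquad \Big(\frac{w_{y_i}}{\delta_{y_i}}-\frac{w_k}{\delta_k}\Big)^{\!\top} x_i\ge1\quad\text{(CDT)}$$
for all $i$ and $k\ne y_i$. Both predict the class with the largest score $w_k^\top x$.

Setting all $\delta_k=1$ gives the maximum margin (MM) predictor $w^{\rm mm}$. LA uses the scores $(w_k^{\rm mm})^\top x-\iota_k/\sqrt d$. We also consider *post-hoc scaling* (PS), with scores $\delta_k(w_k^{\rm mm})^\top x$. This includes the weight normalization of Kang et al. (2020).

### 2.3 Error metrics

Let $\mathrm{Err}_y$ be the test error on class $y$. Let $\mathrm{Err}_{y\to k}$ be the probability that class $k$ outscores the true class $y$. For a method M, we write $\mathcal E^{\rm M}$ for the infimum over its hyperparameters of $\lim_{d\to\infty}\max_y\mathrm{Err}_y$. The *minimax error* is
$$\mathcal E^\star=\liminf_{d\to\infty}\ \inf_{\hat y}\ \sup_{\mu}\ \max_y\ \mathbb P(\hat y\ne y\mid\text{the test point has class }y).$$
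Here $\hat y$ is any randomized function of the training set and the test point. It may be nonlinear and may depend on the instance. The supremum is over orthogonal means with the prescribed norms.

## 3 The limiting scores

For a test point of class $y$, let $T_1,\dots,T_c$ be independent with
$$T_k\sim\mathcal N\big(a_k\mathbb 1\{k=y\},\,N_k\big).$$

**Theorem 3.1.** *As $d\to\infty$, the errors $\mathrm{Err}_y$ and $\mathrm{Err}_{y\to k}$ converge in probability to those of the following scores $f_k$:*

| MA | LA | CDT | PS |
|---|---|---|---|
| $\delta_kT_k$ | $T_k-\iota_k$ | $\delta_k\big(T_k-\sum_jp_jT_j\big)$ | $\delta_k\big(T_k-\frac1c\sum_jT_j\big)$ |

*Here $p_j=\delta_j^2/\sum_l\delta_l^2$. For CDT and PS the convergence is uniform in $\delta$.*

The first three formulas are the expected kernel approximations of Mor and Carmon. Appendix A proves that the exact predictors converge to them. By uniformity, our lower bounds also cover temperatures chosen using $d$, the data, or the true means. All four methods are rotation equivariant, so $\mathcal E^\star\le\mathcal E^{\rm M}$.

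## 4 Analysis of the methods

### 4.1 The minimax error, margin adjustment and logit adjustment

Let $t^\star$ be the unique real solution of
$$\sum_{k=1}^c\exp\big(t\theta_k-\theta_k^2/2\big)=1. \tag{1}$$

**Theorem 4.1.** *For every instance with $\theta_{\min}\ge3$, each of $\mathcal E^\star$, $\mathcal E^{\rm MA}$ and $\mathcal E^{\rm LA}$ is within $5\log\theta_{\min}/\theta_{\min}$ of $Q(t^\star)$.*

The bound does not depend on $c$ or on the imbalance. To interpret it, sort the strengths as $\theta_{(1)}\le\dots\le\theta_{(c)}$, fix $\eta>0$, and let $\theta_{\min}\to\infty$.

If $\theta_{(j)}^2\ge(2+\eta)\log j$ for all $j$, the sum in (1) vanishes for every fixed $t$, so $\mathcal E^\star\to0$. If $\theta_{(j)}^2\le(2-\eta)\log j$ for some $j$, the sum diverges for every fixed $t$, so $\mathcal E^\star\to1$. Thus the $j$-th weakest class, with signal $s$, needs about $2s^{-2}\log j$ examples.

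**Remark 4.2.** Mor and Carmon tune the pairwise error $\max_{k\ne y}\mathrm{Err}_{y\to k}$. This gives $\iota_k=a_k/2$ and $\delta_k=1/a_k$, and ranks LA above MA for equal signals. The worst-class error can rank these two predictors the other way.

Take $s_k=1$, $N_1=\lceil\sqrt{\log c}\rceil$, and $N_k=\lceil4\log c\rceil$ for $k\ge2$, with $c\to\infty$. On class 1, the true LA score is $O(\sqrt{\log c})$ and the largest competing score is $(2\sqrt2-2+o(1))\log c$. So this tuning of LA has error tending to $1$. On every class, the true MA score tends to $1$ and the largest competing score tends to $1/\sqrt2$. So MA has vanishing error.

### 4.2 Class-dependent temperature

The CDT scores satisfy $\sum_k\delta_kf_k=0$. Raising $\delta_1$ amplifies $T_1-\sum_jp_jT_j$, but it also moves the origin $\sum_jp_jT_j$ toward $T_1$. This caps the advantage that class 1 can gain.

**Lemma 4.3.** *For $k\ge2$ let $q_k=p_k/(1-p_1)$, so that $\sum_{k\ge2}q_k=1$. Let $U=T_1-\sum_{k\ge2}q_kT_k$. Then CDT predicts class 1 only if $U\ge0$, and*
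$$f_1-f_k=\delta_k\,(T_1-T_k+r_kU)\qquad\text{with}\qquad-1<r_k\le\frac1{2\sqrt{q_k}} .$$

*Proof.* We have $f_1=\delta_1(1-p_1)U$ and $f_k=\delta_k(T_k-T_1+(1-p_1)U)$. Since $\sum_k\delta_kf_k=0$, the largest score is nonnegative, which gives the first claim. The identity holds with
$$r_k=(1-p_1)(\delta_1/\delta_k-1)=\sqrt{p_1(1-p_1)/q_k}-(1-p_1).\qquad∎$$

We first apply this to the pairwise error. Define $\mathrm{SNR}^{\rm M}$ by
$$Q\big(\sqrt{\mathrm{SNR}^{\rm M}}\big)=\inf_\delta\lim_{d\to\infty}\max_{k\ne y}\mathrm{Err}_{y\to k}.$$
The formula of Mor and Carmon for MA gives $\theta_{\min}^2/2\le\mathrm{SNR}^{\rm MA}\le\theta_{\min}^2$.

**Proposition 4.4.** *Let $H=\sum_{k\ge2}N_1/N_k$ and $\Gamma=\min\{\theta_{\min}^2,\,H\theta_1^2\}$. For every instance,*
$$\Gamma/48\le\mathrm{SNR}^{\rm CDT}\le\Gamma .$$

So CDT is within a constant factor of MA for all signal strengths exactly when $1/N_1\lesssim\sum_{k\ge2}1/N_k$.

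Our main result locates the threshold for the worst-class error itself. For $L\ge0$, put
$$\Lambda_L=a_1^2\sum_{k=2}^c\frac1{N_k\,(L+\log k)} .$$

**Theorem 4.5.** *Consider any sequence of instances with $\theta_{\min}\to\infty$.*

*(a) If there is $\lambda>8$ such that $\liminf\Lambda_L\ge\lambda$ for every fixed $L$, then $\mathcal E^{\rm CDT}-\mathcal E^\star\to0$.*

*(b) If $\limsup\Lambda_L<8$ for some fixed $L$, then $\liminf\mathcal E^{\rm CDT}>0$. If also $a_1^2/N_2\to0$, then $\liminf\mathcal E^{\rm CDT}\ge1/2$. Both bounds hold for the error on class 1 alone.*

When $a_1^2/N_2\to0$, it suffices to check $L=0$, as in the introduction. Indeed, for every integer $J\ge2$,
$$\Lambda_L\le\Lambda_0\le\frac{Ja_1^2}{N_2\log2}+\Big(1+\frac L{\log J}\Big)\Lambda_L .$$

**Consequences.** We keep the assumption $\theta_{\min}\to\infty$.

- If $N_2=O(N_1)$, then $\Lambda_L\to\infty$. CDT is then minimax optimal however large the other classes are. This covers step imbalance with at least two minority classes, and exponential profiles with bounded consecutive ratios.
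- If $c$ is bounded, then $\mathcal E^\star\to0$, while $\mathcal E^{\rm CDT}\to0$ if and only if $a_1^2/N_2\to\infty$.
- Suppose the signals are equal, $c\to\infty$, and $N_2=\dots=N_c\sim a_1^2c/(\lambda\log c)$. Then $\mathcal E^\star\to0$ for every $\lambda>0$. The error of tuned CDT vanishes for $\lambda>8$ and is at least $1/2-o(1)$ for $\lambda<8$.

### 4.3 Post-hoc scaling and the empty class

PS also scales around a noisy origin, whose variance is $N/c^2$.

**Proposition 4.6.** *Suppose $\sum_kQ(\gamma\theta_k)\to0$ for some fixed $\gamma\in(0,1)$. Then $\mathcal E^{\rm PS}\to0$ if and only if $c^2\min_ka_k^2/N\to\infty$.*

Thus PS is limited by the arithmetic mean of the class sizes, while CDT is limited by a harmonic sum. Neither method dominates. PS succeeds in the last example above for every $\lambda$, but one very large class defeats it even when $N_1=N_2$.

Both problems disappear if the origin is a class $0$ that has no training examples. We consider two versions, and both predict among the classes $1,\dots,c$ only.

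- **CDT$_0$** fixes $w_0=0$. Its loss is $\log\big(1+\sum_ke^{w_k^\top x/\delta_k}\big)-w_y^\top x/\delta_y$. Its margin problem is that of CDT with the extra constraints $w_{y_i}^\top x_i\ge\delta_{y_i}$.
- **PS$_0$** computes MM with the $c+1$ outputs $w_0,\dots,w_c$ and uses the scores $\delta_k(w_k-w_0)^\top x$.

**Theorem 4.7.** *For every instance and every $\delta$, the limiting errors of CDT$_0$ and PS$_0$ on each class equal those of MA with the same $\delta$. In particular, both satisfy the guarantee of Theorem 4.1.*

With PS$_0$, the margins can therefore be tuned without retraining.

## 5 Comparison with published experiments

We ran no new experiments, but $H$ can be computed for the profiles used by Mor and Carmon.

In their simulations, CDT is nearly as poor as MM for sizes $(5,50,100,200)$, where $H=0.175$. It is comparable to MA for $(20,35,80,100)$, where $H\approx1.02$. Their kernel experiments use two profiles with the same imbalance ratio of $100$. The exponential profile has $H\approx1.54$, and the modified profile, on which they report that CDT fails, has $H\approx0.26$.

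This agrees with Proposition 4.4, although our constants are too loose for the comparison to be more than qualitative.

## 6 Discussion

**Temperatures and class imbalance.** The closest work is Mor and Carmon (2025), which supplies the model, the CDT coefficients and examples of failure. One case of their failure proof already examines the two rarest classes. They give no sufficient condition for CDT to succeed and no lower bound for general learners.

Behnia et al. (2023) show that binary CDT coincides with cross-entropy. They also describe its geometry for unconstrained features under step imbalance, and note the linear relation among its logits that underlies Lemma 4.3. Kini et al. (2021) and Lyu et al. (2025) obtain sharp test errors for margin rebalancing with two classes, where the threshold studied here cannot arise.

**Many classes.** Wang et al. (2021) give conditions under which all multiclass margin constraints are tight. Lemma A.1 needs no such condition, which lets it handle extreme temperatures. Subramanian et al. (2022) and Wu and Sahai (2023) study growing numbers of balanced classes in a different Gaussian model.

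Equation (1) resembles Kraft's inequality. Our lower bound adapts the change-of-measure converse of channel coding (Polyanskiy et al., 2010), which Shkel et al. (2015) apply to unequally protected messages.

**Fixed logits.** Fixing one logit at zero is standard in multinomial regression. Salimans et al. (2016) use it for a class of generated examples. Our contribution is to show that such a logit, attached to no data, makes CDT equivalent to MA.

**Limitations and future work.** We take $d\to\infty$ first, assume orthogonal means, and learn no bias. Our tunings use the signal strengths. The remainder in Theorem 4.1 decays slowly, and Theorem 4.5 leaves the critical value $8$ open. Gradient steps on the CDT loss preserve $\sum_k\delta_kw_k$ in the last layer of any network, so it would be interesting to test the empty class with learned features.

# Appendix

## A The limiting scores

Let $K=X^\top X$, and let $\varepsilon$ be the largest absolute row sum of $K-I$. Then $\varepsilon\to0$ in probability as $d\to\infty$. Set $\mathbf 1_0=0$.

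**Lemma A.1.** *Let $\varepsilon\le1/2$, $\omega_k>0$ and $m_k\in(0,1]$. Let $(u_k)$ minimize $\sum_k\omega_k\|u_k\|^2$ subject to $(u_{y_i}-u_k)^\top x_i\ge m_{y_i}$ for all $i$ and $k\ne y_i$. The labels may include an empty class $0$, with $u_0$ free or fixed to zero. Then $u_k=XA_k$, where*
$$\|A_k-A_l-(m_k\mathbf 1_k-m_l\mathbf 1_l)\|_\infty\le4\varepsilon\quad\text{for all }k,l .$$
*If no vector is fixed, then $\sum_k\omega_kA_k=0$.*

*Proof.* The problem is feasible because $K$ is invertible. Write $A_{ik}$ for the $i$-th entry of $A_k$. The KKT conditions give multipliers $\alpha_{ik}\ge0$, supported on tight constraints, with
$$A_{ik}=-\alpha_{ik}/\omega_k\quad(k\ne y_i),\qquad A_{iy_i}=\sum_{l\ne y_i}\alpha_{il}/\omega_{y_i}.$$
If $u_0$ is fixed, we take $A_0=0$ instead. The last claim follows from these formulas.

For $k\neq y_i$ let $D_{ik}=A_{iy_i}-A_{ik}\ge0$, and let $D=\max_{i,k}D_{ik}$. Then $\|A_k-A_l\|_\infty\le D$ for all $k,l$. Hence the left side of constraint $(i,k)$ differs from $D_{ik}$ by at most $\varepsilon D$. This gives $D_{ik}\ge m_{y_i}-\varepsilon D$ always, and $D_{ik}\le m_{y_i}+\varepsilon D$ when $\alpha_{ik}>0$.

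If $\alpha_{ik}=0$, then $D_{ik}=A_{iy_i}$. This is either zero or at most $D_{il}$ for some $l$ with $\alpha_{il}>0$. So the upper bound holds for all $i,k$. It follows that $D\le2$ and $|D_{ik}-m_{y_i}|\le2\varepsilon$. Taking differences proves the lemma. ∎

*Proof of Theorems 3.1 and 4.7.* For a test point $x$ of class $y$, let $v=\sqrt d\,X^\top x$. Given $X$, it has law $\mathcal N(\sqrt dX^\top\mu_y,K)$. Moreover, $\sqrt dX^\top\mu_y\sim\mathcal N(s_y\mathbf 1_y,\|\mu_y\|^2I)$.

So the total variation distance between the conditional law of $v$ and $\mathcal N(s_y\mathbf 1_y,I)$ tends to zero in probability. We may therefore use the latter law, under which $T_k=\mathbf 1_k^\top v$ has the distribution in Section 3.

After multiplication by $\sqrt d$, each method has scores $\beta_k^\top v$, apart from the fixed LA offsets. Write the claimed limiting scores in the same form, with coefficients $\bar\beta_k$. We claim that
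$$\|(\beta_y-\beta_k)-(\bar\beta_y-\bar\beta_k)\|\le\kappa\,\|\bar\beta_y-\bar\beta_k\|,\qquad\kappa=O(\varepsilon). \tag{2}$$
For MA, scale $\delta$ into $(0,1]^c$ and apply Lemma A.1 with $m=\delta$ and $\omega=1$. For LA and PS$_0$, take $m=\omega=1$. For CDT$_0$, take $u_k=w_k/\delta_k$, $\omega_k=\delta_k^2$ and $m=1$. In the two empty-class versions, $\beta_k=\delta_k(A_k-A_0)=\delta_k\mathbf 1_k+O(\varepsilon)$, as required.

For CDT, take $u_k=w_k/\delta_k$, $\omega=p$ and $m=1$. For PS, take $u=w^{\rm mm}$ and read $p_k=1/c$. In both cases $\beta_k=\delta_kA_k$ and $A_k=\sum_{l\ne k}p_l(A_k-A_l)$. Therefore
$$\|\beta_k-\bar\beta_k\|_\infty\le4\varepsilon\,\delta_k(1-p_k).$$
The vector $\bar\beta_y-\bar\beta_k$ has entries $\delta_y(1-p_y)+\delta_kp_y$ on class $y$ and $-\delta_k(1-p_k)-\delta_yp_k$ on class $k$. So (2) holds with $\kappa=8\varepsilon\sqrt N$, for all $\delta$ simultaneously.

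By (2), the exact and limiting comparisons of $y$ with $k$ can disagree only if $|f_y-f_k|\le\kappa\|v\|\,\|\bar\beta_y-\bar\beta_k\|$. The variable $f_y-f_k$ is Gaussian with standard deviation $\|\bar\beta_y-\bar\beta_k\|>0$. Hence disagreement has probability at most $\sqrt\kappa+\mathbb P(\|v\|>\kappa^{-1/2})$, which tends to zero. A union bound over $k$ finishes the proof. ∎

## B The minimax error

We prove Theorem 4.1. Let $\eta=\log\theta_{\min}/\theta_{\min}$ and $\pi_k=\exp(t^\star\theta_k-\theta_k^2/2)$, so that $\sum_k\pi_k=1$.

**Upper bound.** Put $t=t^\star-\eta$ and $h_k=(\theta_k-t)\sqrt{N_k}$. This is positive because $\pi_k\le1$ implies $t^\star\le\theta_k/2$.

Use $\delta_k=1/h_k$ for MA and $\iota_k=h_k$ for LA. Both predict $y$ whenever $T_y>h_y$ and $T_k<h_k$ for all $k\ne y$. So their error on each class is at most
$$Q(t)+\sum_kQ(\theta_k-t)\le Q(t)+\sum_k\pi_ke^{-\eta\theta_k}\le Q(t^\star)+0.4\eta+1/\theta_{\min}\le Q(t^\star)+2\eta .$$

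**Reduction to a Gaussian experiment.** Rotate the means by a Haar-distributed orthogonal matrix, and let $\tilde X=[X,x]$. For every test class $y$, the law of $\tilde X$ is invariant under left multiplication by orthogonal matrices. Its conditional law given $G=\sqrt d(\tilde X^\top\tilde X-I)$ therefore does not depend on $y$. So it suffices to consider randomized functions of $G$.

We use the following result (Jiang and Li, 2015; Bubeck et al., 2016). Let $W$ be a Wishart matrix of fixed size, with identity scale and $n$ degrees of freedom. As $n\to\infty$, the matrix $(W-nI)/\sqrt n$ converges in total variation to a symmetric matrix $Z$. The entries of $Z$ on and above the diagonal are independent, with law $\mathcal N(0,2)$ on it and $\mathcal N(0,1)$ above it.

The law of $G$ does not depend on the rotation, so we may place the means in the first $c$ coordinates. Then
$$G=\sqrt d\,Y^\top Y+(W-dI)/\sqrt d,$$
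where $Y$ consists of the first $c$ rows of $\tilde X$, and $W$ is an independent Wishart matrix with $d-c$ degrees of freedom.

The first term converges in probability to the matrix with entries $s_{y_i}\mathbb 1\{y_i=y_j\}$, where $y_{N+1}=y$. Nondegenerate Gaussian laws are continuous in total variation with respect to mean and scale. Hence $G$ converges in total variation to this matrix plus $Z$. Call the limiting law $P_y$.

**Lower bound.** Only the last row and column of $G$ depend on $y$. Define $P_0$ by keeping the law of the training block, making the off-diagonal entries of the last row standard normal, and making its diagonal entry standard Cauchy, all independently. Let $z_y$ be the sum of the last-row entries over the training points of class $y$, divided by $\sqrt{N_y}$.

The off-diagonal entries contribute $\exp(\theta_yz_y-\theta_y^2/2)$ to $dP_y/dP_0$. The diagonal entry $u$ contributes at most
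$$(1+u^2)e^{-(u-s_y)^2/4}\le4+2s_y^2\le3\theta_y^2 ,$$
where we used $u^2\le2s_y^2+2(u-s_y)^2$ and $s_y\le\theta_y$.

Put $t=t^\star+3\eta$. The function $\theta^2e^{-3\eta\theta}$ decreases for $\theta\ge\theta_{\min}$. So on the event $\{z_y\le\theta_y-t\}$,
$$\pi_y\,\frac{dP_y}{dP_0}\le3\theta_y^2e^{-3\eta\theta_y}\le\frac3{\theta_{\min}} .$$
This event has $P_y$-probability $Q(t)$. Every rule therefore satisfies
$$\sum_y\pi_yP_y(\hat y=y)\le1-Q(t)+\frac3{\theta_{\min}}\sum_yP_0(\hat y=y)=1-Q(t)+\frac3{\theta_{\min}} .$$
Hence $\mathcal E^\star\ge Q(t^\star)-1.2\eta-3/\theta_{\min}\ge Q(t^\star)-5\eta$. ∎

## C Class-dependent temperature

### C.1 Constructing temperatures

The next lemma finds temperatures under which CDT approximately compares each $T_k$ with a prescribed threshold $h_k$.

**Lemma C.1.** *Let $0<h_1\le\min_{k\ge2}h_k$, and suppose that $h_1=h_2$ or $h_1^2\sum_{k\ge2}h_k^{-2}\ge4$. Put $\tau_k=h_k/\sqrt{N_k}$ and $\tau_{\min}=\min_k\tau_k$. There are temperatures and a number $B>0$ such that*
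$$B^2/h_k^2\le p_k\le4B^2/h_k^2 . \tag{3}$$
*Moreover, on class $y$ the Gaussian variables $F_k=f_k/B$ satisfy $\mathbb EF_y=a_y/h_y$, $\mathbb EF_k\le0$ for $k\ne y$, and*
$$\tau_k^{-2}\le\operatorname{Var}F_k\le\tau_k^{-2}+4p_k\tau_{\min}^{-2}\le3\tau_{\min}^{-2}. \tag{4}$$

*Proof.* The function $\psi(p)=\sqrt p\,(1-p)$ increases on $[0,1/3]$ to its maximum over $[0,1]$. For $u\in(0,1/2]$, put $B=h_1\psi(u)$. Let $p_k=u$ if $h_k=h_1$. Otherwise let $p_k\in(0,1/3]$ solve $\psi(p_k)=B/h_k$.

The sum $\sum_kp_k$ is continuous in $u$ and vanishes as $u\to0$. At $u=1/2$ it is at least $1$. This is immediate if $h_1=h_2$. In the other case it follows from $p_k\ge\psi(p_k)^2=h_1^2/(8h_k^2)$.

Choose $u$ with $\sum_kp_k=1$, and set $\delta_k=\sqrt{p_k}$. Since $\psi(p_k)=B/h_k$ and $p_k\le1/2$, we obtain (3). Finally,
$$F_k=\frac{T_k}{h_k}-\frac{\sqrt{p_k}}B\sum_{j\ne k}p_jT_j .$$
This gives the means. It also gives (4), because (3) implies $p_jN_j/B^2\le4/\tau_j^2$. ∎

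### C.2 Proof of Proposition 4.4

On class $y$, the mean of any linear form in $T$ is at most $\theta_y$ times its standard deviation. So $\mathrm{SNR}^{\rm CDT}\le\theta_{\min}^2$.

On class 1, the form $T_1-T_k+r_kU$ has mean $(1+r_k)a_1$, and its coefficient on $T_k$ is $-(1+r_kq_k)$. The ratio $(1+r)/(1+rq_k)$ is nondecreasing in $r>-1$. By Lemma 4.3, the mean of the form divided by its standard deviation is at most
$$\frac{a_1}{\sqrt{N_k}}\cdot\frac{1+r_k}{1+r_kq_k}\le\frac{a_1}{\sqrt{q_kN_k}}\cdot\frac{1+2\sqrt{q_k}}{2+\sqrt{q_k}}\le\frac{a_1}{\sqrt{q_kN_k}} .$$
Since $\sum_{k\ge2}q_k=1$, we have $\min_{k\ge2}a_1^2/(q_kN_k)\le\sum_{k\ge2}a_1^2/N_k=H\theta_1^2$. This proves the upper bound.

For the lower bound, put $h_k=\frac12\sqrt{\Gamma N_k}$ for $k\ge2$ and $h_1=\min\{h_2,a_1\}$. If $h_1<h_2$, then $h_1^2\sum_{k\ge2}h_k^{-2}=4H\theta_1^2/\Gamma\ge4$. So Lemma C.1 applies, with $\tau_{\min}^2\ge\Gamma/4$ and $h_y\le a_y$ for all $y$. On class $y$, each $F_y-F_k$ with $k\ne y$ has mean at least $1$ and variance at most $12/\tau_{\min}^2\le48/\Gamma$. ∎

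### C.3 Proof of Theorem 4.5(a)

By passing to subsequences, assume that $t^\star\to t_\infty\in[-\infty,\infty]$. By Theorem 4.1, it suffices to show that $\limsup\mathcal E^{\rm CDT}\le Q(t)$ for every real $t<t_\infty$. There is nothing to prove if $t_\infty=-\infty$. For such a $t$, equation (1) gives, eventually,
$$\sum_ke^{-(\theta_k-t)^2/2}\le e^{-(t^\star-t)\theta_{\min}}\to0 . \tag{5}$$

**Thresholds.** Fix $\eta\in(0,1/2)$ with $(1-\eta)^2\lambda>8(1+\eta)$, and fix a large $L\ge1$. For $k\ge2$, put
$$\ell_k=\sqrt{2(1+\eta)(L+\log k)},\qquad\tau_k=\min\{\ell_k,\theta_k-t\},\qquad h_k=\tau_k\sqrt{N_k}.$$
Put $h_1=\min\{h_2,(1-\eta)a_1\}$.

Since $\theta_{\min}\to\infty$, eventually $\tau_2=\ell_2$ and every $\tau_k$, including $\tau_1=h_1/\sqrt{N_1}$, is at least $\ell_2$. Thus $h_2=\min_{k\ge2}h_k$ and $\tau_{\min}^2\ge2L$. If $h_1<h_2$, then eventually
$$h_1^2\sum_{k\ge2}h_k^{-2}\ge\frac{(1-\eta)^2\Lambda_L}{2(1+\eta)}\ge4 .$$
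So Lemma C.1 supplies temperatures.

**The noise in the origin is small for most classes.** Let $k\ge2$. Every $j\le k$ has $h_j\le\ell_k\sqrt{N_k}$, so (3) gives
$$1\ge\sum_{j\le k}p_j\ge\frac{kB^2}{\ell_k^2N_k}.$$
Applying (3) again, $p_k\tau_k^2\le4B^2/N_k\le4\ell_k^2/k$. Put $\sigma_k^2=\tau_k^2\operatorname{Var}F_k$. By (4) and $\ell_k^2\le3L(1+\log k)$,
$$1\le\sigma_k^2\le1+\frac{24(1+\log k)}k\le25 . \tag{6}$$

A point of class $y$ is classified correctly if $F_y>1$ and $F_k<1$ for all $k\ne y$. We bound the two ways this can fail.

**A wrong score is large.** If $y\ne1$, then (4) gives $\mathbb P(F_1\ge1)\le Q(\sqrt{2L/3})$. For $k\ge2$ with $k\ne y$, we have $\mathbb P(F_k\ge1)\le e^{-\tau_k^2/(2\sigma_k^2)}\le e^{-L/25}$. We use this last bound for $k\le L^2$.

For $k>L^2$ and $L$ large, (6) gives
$$\tau_k^2/\sigma_k^2\ge\tau_k^2-\ell_k^2(\sigma_k^2-1)\ge\tau_k^2-72L(1+\log k)^2/k\ge\tau_k^2-2 .$$
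Also $e^{-\tau_k^2/2}\le e^{-L}k^{-1-\eta}+e^{-(\theta_k-t)^2/2}$. With (5), we obtain, uniformly in $y$,
$$\sum_{k\ne y}\mathbb P(F_k\ge1)\le Q\big(\sqrt{2L/3}\big)+L^2e^{-L/25}+e^{1-L}/\eta+o(1).$$

**The true score is small.** For $y=1$ we have $\mathbb EF_1\ge1+\eta$, so $\mathbb P(F_1\le1)\le Q(\eta\sqrt{2L/3})$. For $y\ge2$,
$$\mathbb P(F_y\le1)=Q\big((\theta_y-\tau_y)/\sigma_y\big).$$
Fix $J$. For $y\le J$ this probability tends to zero, because $\tau_y\le\ell_J$ and $\sigma_y\le5$. For $y>J$ it is at most $Q(t/\sigma_y)$. By (6), $\sup_{y>J}\sigma_y\to1$ as $J\to\infty$, uniformly along the sequence. Hence $\limsup\max_{y\ge2}\mathbb P(F_y\le1)\le Q(t)$.

Adding the two bounds and letting $L\to\infty$ gives $\limsup\mathcal E^{\rm CDT}\le Q(t)$. ∎

### C.4 Proof of Theorem 4.5(b)

Take any temperatures, let $\epsilon$ be their limiting error on class 1, and let $q_{\max}=\max_{k\ge2}q_k$. On class 1, we have $U\sim\mathcal N\big(a_1,\,N_1+\sum_{k\ge2}q_k^2N_k\big)$. So Lemma 4.3 gives
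$$\epsilon\ge\mathbb P(U<0)\ge Q\Big(\frac{a_1}{q_{\max}\sqrt{N_2}}\Big). \tag{7}$$

For $k\ge2$, put
$$\tau_k=\frac{a_1}{\sqrt{N_k}}\Big(2+\frac1{2\sqrt{q_k}}\Big).$$
Suppose that class 1 is predicted, $U\le a_1$ and $T_1\le2a_1$. Then $U\ge0$, and Lemma 4.3 gives $T_k\le\tau_k\sqrt{N_k}$ for all $k\ge2$. These $T_k$ are independent and centered. Therefore
$$1-\epsilon\le\tfrac12+Q(\theta_1)+\exp\Big(-\sum_{k\ge2}Q(\tau_k)\Big). \tag{8}$$

Assume that one of the two claims fails. Along a subsequence, there are then temperatures for which one of the following holds.

- $\epsilon\to0$. Here $a_1^2/N_2\le(L+\log2)\Lambda_L$ is bounded.
- $\epsilon\le\epsilon_0$ for a fixed $\epsilon_0<1/2$, and $a_1^2/N_2\to0$.

In both cases, (7) forces $q_{\max}\to0$, and (8) forces $\sum_{k\ge2}Q(\tau_k)\le C$ for a constant $C$.

The terms
$$\frac{a_1^2}{N_k\tau_k^2}=\frac{4q_k}{(1+4\sqrt{q_k})^2}$$
are each at most $4q_{\max}$, and their sum tends to $4$.

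Sort the thresholds as $\tau_{(2)}\le\dots\le\tau_{(c)}$. Then $Q(\tau_{(j)})\le C/(j-1)$. Fix $\gamma\in(0,2)$. Since $Q^{-1}(u)^2\sim2\log(1/u)$ as $u\to0$, there is a constant $J$ such that $\tau_{(j)}^2\ge\gamma(L+\log j)$ for all $j>J$.

Both $1/N_j$ and $1/(L+\log j)$ are nonincreasing in $j$. The rearrangement inequality therefore yields
$$4-o(1)=\sum_{k\ge2}\frac{a_1^2}{N_k\tau_k^2}\le4Jq_{\max}+\frac{\Lambda_L}\gamma .$$
So $\liminf\Lambda_L\ge4\gamma$ along the subsequence. Taking $\gamma$ close to $2$ contradicts $\limsup\Lambda_L<8$. ∎

## D Post-hoc scaling

We prove Proposition 4.6. The PS scores satisfy $\sum_kf_k/\delta_k=0$. So class $y$ is predicted only if $T_y-\frac1{c-1}\sum_{k\ne y}T_k\ge0$. On class $y$, this variable has mean $a_y$ and variance at least $N/c^2$. Thus the limiting error on class $y$ is at least $Q(ca_y/\sqrt N)$ for all $\delta$, which proves necessity.

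For sufficiency, take $\delta_k=1/a_k$. On class $y$, write $T_k=a_k\mathbb 1\{k=y\}+\sqrt{N_k}\,g_k$ with $g_k$ standard normal. Let $V=\frac1c\sum_k\sqrt{N_k}\,g_k\sim\mathcal N(0,N/c^2)$. Then
$$f_y=1-\frac1c+\frac{g_y}{\theta_y}-\frac V{a_y},\qquad f_k\le\frac{g_k}{\theta_k}-\frac V{a_k}\quad(k\ne y).$$
The assumptions imply that $g_y/\theta_y$ and $\max_k|V|/a_k$ tend to zero in probability, uniformly in $y$. They also imply that $\max_kg_k/\theta_k\le\gamma$ with probability tending to one.

Along any subsequence with $c\to\infty$, the true score tends to $1$ and all other scores are at most $\gamma+o(1)$. Along any subsequence with bounded $c$, the true score is at least $1/2-o(1)$ and all other scores are at most $o(1)$. In both cases the worst-class error tends to zero. ∎
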